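# A short proof that compromise solutions are properly efficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** Soleimani-damaneh and Zamani showed, with no closedness assumption, that a point of the image set nearest to a utopia point in a positively weighted $p$-norm, $1\le p<\infty$, is properly nondominated. We prove their theorem by applying the triangle inequality to a single componentwise inequality. The argument gives an explicit trade-off bound. It works for every norm that is strictly increasing on the nonnegative orthant, and for every reference point that bounds the image set from below, including the ideal point.

**Mathematics Subject Classification.** 90C29.

**Keywords.** Multiple objective programming, compromise solution, proper efficiency, trade-off bound.

## 1. Introduction and preliminaries

Let $X\subseteq\mathbb R^n$ and $f:X\to\mathbb R^m$. This note concerns the problem

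$$\min_{\mathbf x\in X} f(\mathbf x)=\big(f_1(\mathbf x),\dots,f_m(\mathbf x)\big).\tag{MOP}$$

All the notions needed depend only on the image set $Y:=f(X)$, so we state them for points of $Y$.

We write $\mathbf u\leqq\mathbf v$ if $u_k\le v_k$ for all $k$, and $\mathbf u<\mathbf v$ if all these inequalities are strict. Put $\mathbb R^m_{\geqq}:=\{\mathbf u:\mathbf 0\leqq\mathbf u\}$ and $\mathbf e:=(1,\dots,1)$. A point $\bar{\mathbf y}\in Y$ is *nondominated* if no other $\mathbf y\in Y$ satisfies $\mathbf y\leqq\bar{\mathbf y}$. Geoffrion's refinement of this notion asks that every gain in one objective be paid for by a comparable loss in another.

**Definition 1.1** [3]**.** A nondominated point $\bar{\mathbf y}\in Y$ is *properly nondominated in Geoffrion's sense* if some $M>0$ has the following property. Whenever $\mathbf y\in Y$ and $y_i<\bar y_i$, there is an index $j$ with

$$y_j>\bar y_j\qquad\text{and}\qquad\frac{\bar y_i-y_i}{y_j-\bar y_j}\le M.$$

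**Definition 1.2** [4]**.** A point $\bar{\mathbf y}\in Y$ is *properly nondominated in Henig's sense* if there is a convex pointed cone $C$ with $\mathbb R^m_{\geqq}\setminus\{\mathbf 0\}\subseteq\operatorname{int}(C)$ and $(\bar{\mathbf y}-C)\cap Y=\{\bar{\mathbf y}\}$.

The two definitions describe the same set [4, 8], written $Y_{PN}$. Its preimage under $f$ is the set of *properly efficient solutions* of (MOP). We verify both definitions below, so nothing will depend on their equivalence.

**Definition 1.3** [1]**.** The *ideal point* $\mathbf y^I$ has components $y^I_k:=\min_{\mathbf y\in Y}y_k$, provided these minima exist. Any $\mathbf y^U<\mathbf y^I$ is a *utopia point*.

## 2. Compromise programming

Suppose that the ideal point exists, and fix a utopia point $\mathbf y^U$. For $\boldsymbol\lambda>\mathbf 0$ with $\sum_k\lambda_k=1$ and real $p\in[1,\infty)$, consider the norm

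$$\|\mathbf u\|_{\boldsymbol\lambda,p}:=\Big(\sum_{k=1}^m|\lambda_ku_k|^p\Big)^{1/p}.$$

A *compromise solution* is a minimizer of $\|\mathbf y-\mathbf y^U\|_{\boldsymbol\lambda,p}$ over $\mathbf y\in Y$, for some such $\boldsymbol\lambda$ and $p$. Let $A(Y)$ be the set of all compromise solutions.

The inclusion $A(Y)\subseteq Y_{PN}$ is classical when $Y+\mathbb R^m_{\geqq}$ is closed [1, 2, 8]. Soleimani-damaneh and Zamani removed this hypothesis.

**Theorem A** [10, Thm. 3.1]**.** *For every image set $Y$ that has an ideal point, and every choice of utopia point, $A(Y)\subseteq Y_{PN}$.*

Two proofs appear in [10]. The first perturbs the ordering cone and reaches a contradiction through convergent subsequences, a tangent cone and the gradient of the norm. The second checks Definition 1.1, as we shall. It first bounds the coordinates of a hypothetical violating point, then passes to $p$th powers by derivative estimates, and finally sums $m-1$ inequalities.

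The same authors later presented Theorem A as a case of a general scalarization criterion [12, Sect. 3]. That argument uses Benson's definition of proper efficiency and a mean value theorem for regular subdifferentials. One can also combine Geoffrion's weighted sum theorem [3] with results on the invariance of proper efficiency under transformations of the objectives, such as taking powers. For these results see [13, 14], as reported and corrected in [12, Sect. 4].

In closely related earlier work, Jahn [6] characterized properly minimal elements, defined by tangent cones, as solutions of approximation problems without assuming convexity. Šipošová [9] also studied proper efficiency under $L_p$-type scalarizations. The converse question, which efficient points weighted norms can reach, is treated by Neussel and Stein [7].

We call a norm on $\mathbb R^m$ *strictly increasing* if

$$\mathbf 0\leqq\mathbf u\leqq\mathbf v,\quad\mathbf u\ne\mathbf v\quad\Longrightarrow\quad\|\mathbf u\|<\|\mathbf v\|.\tag{2.1}$$

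This condition, and its use to obtain nondominated points, are standard; see [1, 5]. Each norm $\|\cdot\|_{\boldsymbol\lambda,p}$ satisfies (2.1), because $s\mapsto(\lambda_ks)^p$ is strictly increasing on $[0,\infty)$. We use nothing else about these norms.

## 3. Main result

Theorem A is the case $\mathbf r=\mathbf y^U$, $\|\cdot\|=\|\cdot\|_{\boldsymbol\lambda,p}$ of the following statement.

**Theorem 3.1.** *Let $\|\cdot\|$ be a strictly increasing norm, and let $\mathbf r\in\mathbb R^m$ satisfy $\mathbf r\leqq\mathbf y$ for all $\mathbf y\in Y$. If $\bar{\mathbf y}\in Y$ minimizes $\|\mathbf y-\mathbf r\|$ over $Y$, then $\bar{\mathbf y}\in Y_{PN}$.*

*Proof.* Translate so that $\mathbf r=\mathbf 0$. Then $Y\subseteq\mathbb R^m_{\geqq}$, and $\bar{\mathbf y}$ is nondominated by (2.1).

Let $\mathbf y\in Y$ and $y_i<\bar y_i$. Choose $j$ so that $\delta:=y_j-\bar y_j$ is largest. Since $\bar{\mathbf y}$ is nondominated, $\delta>0$. Put $t:=(\bar y_i-y_i)/\bar y_i\in(0,1]$, and let $\mathbf z^i$ be $\bar{\mathbf y}$ with its $i$th coordinate replaced by $0$. Then

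$$\mathbf y\leqq(1-t)\bar{\mathbf y}+t\mathbf z^i+\delta\mathbf e,\tag{3.1}$$

because coordinate $i$ reads $y_i\le y_i+\delta$ and every other coordinate reads $y_k\le\bar y_k+\delta$. By minimality of $\bar{\mathbf y}$, (2.1) and the triangle inequality,

$$\|\bar{\mathbf y}\|\le\|\mathbf y\|\le(1-t)\|\bar{\mathbf y}\|+t\|\mathbf z^i\|+\delta\|\mathbf e\|.$$

As $\|\mathbf z^i\|<\|\bar{\mathbf y}\|$ by (2.1), this rearranges to

$$\frac{\bar y_i-y_i}{y_j-\bar y_j}=\frac{t\,\bar y_i}{\delta}\le\frac{\bar y_i\,\|\mathbf e\|}{\|\bar{\mathbf y}\|-\|\mathbf z^i\|}.\tag{3.2}$$

The right side does not depend on $\mathbf y$. So Definition 1.1 holds with any $M>0$ that bounds it for the finitely many $i$ with $\bar y_i>0$. $\square$

**Remark 3.2.** To exploit the minimality of $\bar{\mathbf y}$, one needs an upper bound on $\|\mathbf y\|$ that is valid both near $\bar{\mathbf y}$ and far from it. A tangent plane to the norm gives a lower bound. Passing to $p$th powers with $p>1$ loses global Lipschitz continuity, which is why the second proof in [10] must first bound the competing point.

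Inequality (3.1) avoids both obstacles. The gain is measured along the fixed chord from $\bar{\mathbf y}$ to $\mathbf z^i$, where convexity gives an upper bound. All the losses together add at most $\delta\|\mathbf e\|$, however large $\delta$ is. Hence no limit, derivative or localization is needed.

**Remark 3.3.** Theorem 3.1 allows $\mathbf r=\mathbf y^I$. Both proofs in [10] use the strict inequality $\mathbf y^U<\mathbf y^I$. The first needs it to make the gradient of the norm strictly positive, and the second divides by $\min_k(y_k^I-y_k^U)^{p-1}$. Above, only the improved coordinate must satisfy $\bar y_i>r_i$, and this follows from $\bar y_i>y_i\ge r_i$.

The proof of Theorem 3.1 is complete. For readers who prefer Definition 1.2, we also write down a suitable cone. This is the standard passage from Geoffrion's definition to Henig's; compare [11, Lem. 6].

*A cone for Definition 1.2.* With $M$ as above, put

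$$\varphi(\mathbf d):=\sum_{k=1}^m d_k+mM\min_k d_k,\qquad C:=\{\mathbf d:\varphi(\mathbf d)>0\}\cup\{\mathbf 0\}.$$

The function $\varphi$ is positively homogeneous and superadditive, so $C$ is a convex cone. It is pointed because $\varphi(\mathbf d)+\varphi(-\mathbf d)\le0$. Since $\varphi$ is continuous and is positive on $\mathbb R^m_{\geqq}\setminus\{\mathbf 0\}$, that set lies in $\operatorname{int}(C)$.

Now let $\mathbf y\in Y\setminus\{\bar{\mathbf y}\}$, $\mathbf d:=\bar{\mathbf y}-\mathbf y$ and $\delta:=-\min_kd_k>0$. Then $d_i\le M\delta$ for every $i$: this is (3.2) when $d_i>0$, and is trivial otherwise. Summing over $i$ gives $\varphi(\mathbf d)\le0$, so $\mathbf d\notin C$. Thus $(\bar{\mathbf y}-C)\cap Y=\{\bar{\mathbf y}\}$. $\square$

## 4. Conclusion

The proper efficiency of compromise solutions follows from taking norms in (3.1). The proof needs only a lower bound for the image set and a strictly increasing norm. The resulting trade-off bound (3.2) can be computed from the solution, the reference point and the norm, with no further knowledge of the feasible set.
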